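# Two or Three Adaptive Local Projective Tests Verify Every Multiqudit Pure State with Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many distinct tests are needed to verify an arbitrary multipartite pure state with few samples? We consider deterministic tests in which each qudit is measured once in an orthonormal basis, where the next qudit and its basis may depend on earlier outcomes. We prove that every pure state of $n$ qudits of dimension $d$ can be verified with two such tests if $d\ge3$, and with three if $d=2$, at a sample cost of $n\,\mathrm{poly}(d,\log n)$ for fixed precision. The cost is also bounded by a polynomial in $n$ that does not depend on $d$. Earlier universal protocols use $2^{n-1}$ tests for qudits or $n$ tests for qubits, and no entangled state can be verified with one test. For qubits two tests also suffice, but there our bound on the cost is exponential. The tests are obtained by the probabilistic method, and we do not bound the cost of computing them.

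## 1 Introduction

Quantum state verification (QSV) decides whether a device prepares a given pure state by subjecting each output to a test that the target always passes [1–3]. Two quantities describe the cost of a protocol: the number of samples, and the number of distinct tests that the verifier must be able to run. For bipartite pure states both are well understood. Two tests based on local projective measurements suffice, at a sample cost independent of the dimension [4,5].

Much less is known for many parties. Huang, Preskill, and Soleimanifar (HPS) showed that single-qubit measurements certify almost all $n$-qubit states [6], and a constant sample cost has since been reached for typical states [7–9]. Two protocols apply to *all* states. The Schmidt-decomposition (SD) protocol of Li and Zhu [10] works in any local dimension, uses $2^{n-1}$ tests, and guarantees a sample cost of order $2^n$. The protocol of Gupta, He, and O'Donnell (GHO) [11] works for qubits, uses $n$ tests, and has a sample cost of order $n$.

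Li and Zhu also observed numerically that a constant number of tests can be efficient for Haar-random states, and that two are enough when $d\ge3$. Their protocols with two or three tests fail, however, on some Dicke states. This leaves open whether a bounded number of tests is a privilege of generic states.

Here we show that it is not. With adaptive choices of both the bases and the order of the parties, every $n$-qudit pure state can be verified with two tests if $d\ge3$, and with three if $d=2$. For each fixed $d$ the sample cost is $n\,\mathrm{polylog}\,n$, which matches the GHO bound up to logarithmic factors. Uniformly in $d$, it is polynomial in $n$.

The idea is to replace the verifier's random choice among many tests by measurement outcomes of the untrusted state itself. A faulty state could steer these outcomes away from the tests that would expose it. Our main contribution is a construction that prevents such steering using only two or three tests.

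## 2 Quantum state verification

Let $\mathcal H=(\mathbb C^d)^{\otimes n}$ with $n,d\ge2$, and let $|\Psi\rangle\in\mathcal H$ be the target. A *sequential test* measures the qudits one at a time, each exactly once and in an orthonormal basis of $\mathbb C^d$. The next qudit and its basis are determined by the outcomes obtained so far. The test is passed if the complete outcome has nonzero probability in the state $|\Psi\rangle$. Ancillas, repeated measurements, and coin tosses are excluded, since coins would let any mixture of tests count as a single test. The tests of the SD and GHO protocols have this measurement structure.

A sequential test has a test projector $P$ with $P|\Psi\rangle=|\Psi\rangle$ and a rejection projector $R=1-P$. If one of $K$ tests is chosen uniformly, the verification operator is $\Omega=K^{-1}\sum_jP_j$. Its spectral gap is

$$
\nu(\Omega)=\frac1K\min_{\phi\perp\Psi,\ \|\phi\|=1}\mathcal E(\phi),\qquad 
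\mathcal E(v):=\sum_{j=1}^K\|R_jv\|^2. \tag{1}
$$

To verify $|\Psi\rangle$ within infidelity $\varepsilon$ and significance level $\delta$, it suffices to use [1–3]

$$
N=\left\lceil\frac{\ln\delta^{-1}}{\nu(\Omega)\,\varepsilon}\right\rceil \tag{2}
$$

samples. The range of a test projector is spanned by product vectors. Hence $K=1$ forces $\nu(\Omega)=0$ whenever $|\Psi\rangle$ is entangled.

Throughout, $C,C_1,c$ and the constants implicit in $O(\cdot)$ are absolute and positive.

## 3 Clock protocol

### 3.1 Protocol and performance

**Theorem 1.** *Every $n$-qudit pure state can be verified with two sequential tests if $d\ge3$, and with three if $d=2$, such that*

$$
\nu(\Omega)\ge\frac1{n\,(d\log_2n)^{C}}. \tag{3}
$$

*Accordingly, $\lceil n(d\log_2 n)^C\varepsilon^{-1}\ln\delta^{-1}\rceil$ samples suffice.*

A simple special case of the construction determines the minimum number of tests in every local dimension.

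**Theorem 2.** *For every $d\ge2$, every $n$-qudit pure state can be verified with two sequential tests such that $\nu(\Omega)\ge d^{-Cn}$. Thus the minimum number of sequential tests is exactly two for every entangled state.*

The protocol divides the qudits into a small *clock*, a *seed* of $O(\log n)$ qudits, and the *bulk*. Each outcome of the seed selects a test of the bulk from a list that is drawn once and then fixed. The list is effective if, for every state that is rarely rejected, each seed outcome leaves an approximately isometric copy of the same vector in the bulk.

This property could be enforced with separate tests for each seed qudit. The clock merges all of those tests. Its value specifies which check is run, and further checks tie neighboring values together, so that a faulty state cannot avoid any of them. The clock is reminiscent of the Feynman–Kitaev construction [12], although here it consists of arbitrary qudits of the given state.

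### 3.2 Auxiliary results

The following four lemmas are proved in the Appendix. The first builds on the technique of Walgate *et al.* [13] and of Zhou, Zou, and Jiang [14]. For two orthogonal rank-one operators on a qubit, it is essentially the subtest of GHO.

**Lemma 1.** *Let $|\chi\rangle$ be a vector of one or more qudits. Let $E_0,E_1,E_2\ge0$ act on one of them and satisfy $\langle\chi|E_i|\chi\rangle=1$. Then some sequential test of $|\chi\rangle$ has a test projector with $PE_0P=PE_1P=PE_2P$.*

We call this test a *link* between the operators $E_i$. A link between two operators is obtained by taking $E_2=E_1$.

The next lemma places no limit on the number of tests. For qubits it is the theorem of GHO [11]. Our proof for general $d$ combines their telescoping idea with the two bases of the SD protocol.

**Lemma 2.** *For every pure state $|\psi\rangle$ of $k\ge1$ qudits, there is a finitely supported random sequential test with $\mathbb E R\ge(1-|\psi\rangle\langle\psi|)/k$.*

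The third lemma is a standard form of the matrix Chernoff bound [15,16].

**Lemma 3.** *Let $X_z$ be finitely many independent, finitely supported random operators in dimension $D$, with $0\le X_z\le\kappa$. Then some realization satisfies*

$$
\sum_zX_z\ge\frac12\sum_z\mathbb EX_z-\kappa\ln D .
$$

To define the clock, consider a decision tree that reads the digits of a string in $\mathbb Z_d^m$ and stops with at most one digit unread. It partitions $\mathbb Z_d^m$ into *points*, where all digits are read, and *lines*, which consist of $d$ strings differing only in the unread digit. Mark two strings in every line as its *anchors*. A *clock* is a pair $A,B$ of such marked trees with two properties.

- **(C1)** There are distinct strings $a_0,\dots,a_T$ and lines $L_1,\dots,L_T$ such that $L_t$ has anchors $a_{t-1},a_t$. These *path lines* belong alternately to $A,B,\dots,A$. Both $a_0$ and $a_T$ are points of $B$.
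- **(C2)** Every string can be reached from $a_0$ by moves, each going from an anchor of a line to another string of that line. At most $m$ of the moves are *jumps*, meaning that they end at a non-anchor of the line used.

**Lemma 4.** *A clock on $m$ digits exists for every $m\ge1$. Moreover, for every $r\ge1$ there is a clock with $m\le2r+1$ and $T+1\ge2d^r$ in which all non-anchors of the lines of $A$ are points of $B$.*

### 3.3 Test projectors featured in the clock protocol

Let $\ell$ and $r$ be the least integers such that

$$
d^\ell\ge16n^2\ln d,\qquad d^r\ge d\ell . \tag{4}
$$

Take the second clock in Lemma 4, and put $\Lambda=d^m$ and $\eta=\Lambda^{-12}$. Then

$$
\ell\le2\log_2n+6,\qquad m\le 2\log_2\ell+5,\qquad 2d\ell\le T+1\le\Lambda\le d^5\ell^2 . \tag{5}
$$

Assume for now that $n>m+\ell$. Choose any $m$ qudits as the clock and any other $\ell$ as the seed. The remaining qudits form the bulk.

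*Seed bases.* The seed qudits are measured in a fixed order. Each is measured in the Fourier transform of an eigenbasis of its reduced state in $|\Psi\rangle$, conditioned on the previous seed outcomes. This defines a tree whose nodes are the strings $x\in\mathbb Z_d^k$ with $0\le k\le\ell$. The root is $\varnothing$, the children of $x$ are $xi$ for $i\in\mathbb Z_d$, and a node of depth $k$ has probability $p_x=d^{-k}$.

*Clock bases.* Each clock qudit is given a fixed basis. For a node $x$ and a clock string $a$, let $Z(x,a)$ be the projector on $\mathcal H$ associated with these outcomes. Put $p(x,a)=\langle\Psi|Z(x,a)|\Psi\rangle$. Call $x$ *good* if

$$
p(x,a)\ge\eta\,p_x\qquad\text{for all }a\in\mathbb Z_d^m. \tag{6}
$$

Starting from the root, *split* a node of depth less than $\ell$ whenever all its children are good, and continue with those children. This produces a pruned tree. Its nodes of depth $\ell$ are called *live*.

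**Lemma 5.** *If $d\ell+1\le\Lambda$, the clock bases can be chosen so that the root is good and the live nodes have total probability at least $1/2$.*

*Proof.* Choose the bases independently from the Haar measure. For a Haar-random unit vector $|u\rangle\in\mathbb C^d$ we have $\Pr(|\langle0|u\rangle|^2\le t)\le dt$, so $\mathbb E|\langle0|u\rangle|^{-1}\le2\sqrt d$. By convexity, $\mathbb E\langle u|\sigma|u\rangle^{-1/2}\le2\sqrt d$ for every qudit state $\sigma$.

The seed tree does not depend on the clock bases. Writing $p(x,a)/p_x$ as a product of $m$ conditional probabilities therefore gives

$$
\mathbb E\,[p(x,a)/p_x]^{-1/2}\le(2\sqrt d)^m\le\Lambda^2 .
$$

By Markov's inequality and a union bound over $a$, a given node fails to be good with probability at most $\Lambda^3\sqrt\eta=\Lambda^{-3}$.

For a node of depth $\ell$, consider the root and the $d\ell$ children of its proper ancestors. They are all good with probability at least $1-\Lambda^{-2}\ge1/2$. Averaging over the nodes of depth $\ell$ proves the lemma. ∎

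Fix such bases. From now on, all nodes belong to the pruned tree, so they are good. Let $\mathcal X_k$ consist of the nodes of depth $k$ and the unsplit nodes of smaller depth. Then $\sum_{x\in\mathcal X_k}Z(x,a)=Z(\varnothing,a)$. Define

$$
F(x,a)=\frac{Z(x,a)}{p(x,a)} . \tag{7}
$$

*Stages and ports.* Divide the path lines into $\ell$ consecutive *stages*. Each of the first $\ell-1$ stages has $2d$ lines, and the last stage has all the remaining ones. A line in stage $k$ has *depth* $k$, and a line off the path has depth $0$.

By Eq. (5), every stage contains at least $d$ lines of $A$. Label the first $d$ of them by $i\in\mathbb Z_d$. The *ports* of a labeled line are its non-anchors if $d\ge3$. If $d=2$, one of its anchors is chosen as its only port.

Each test first measures clock qudits according to a decision tree and then takes one of the following actions.

1. **Line action**, at a line $L$ of depth $k$. Measure seed qudits until a node $x\in\mathcal X_k$ is reached. Then perform a link on the unread clock qudit. It links the operators $F(x,a)$ of the two anchors and, if $d\ge3$, the average of $F(x,a)$ over the non-anchors of $L$.
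2. **Port action**, at a port $a$ of the line labeled $i$ in stage $k$. Measure seed qudits until a node $x\in\mathcal X_{k-1}$ is reached. If $x$ is split, link $F(xi,a)$ and $F(x0,a)$ on the $k$th seed qudit.
3. **Bulk action**, at $a_T$. Measure seed qudits until a node $z\in\mathcal X_\ell$ is reached. If $z$ is live, run a sequential test of the conditional target state of the bulk. Its rejection projector $R_z\le Z(z,a_T)$ is chosen in Sec. 3.4.

In the first two actions, Lemma 1 is applied to the unnormalized conditional target state of all unmeasured qudits. Whenever no action is prescribed, the remaining qudits are measured in arbitrary fixed bases.

The **first test** follows tree $A$ and takes the line action at every line. The **second test** follows tree $B$, takes the line action at every line, and takes the bulk action at $a_T$. If $d\ge3$, the ports are points of $B$ other than $a_T$, so the second test also takes the port actions. If $d=2$, a **third test** measures all clock qudits and takes the port actions.

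### 3.4 Proof of Theorems 1 and 2

We first assume $n>m+\ell$. Write

$$
F_*=F(\varnothing,a_0),\qquad \Psi_*=F_*^{1/2}\Psi,\qquad \xi=F_*^{1/2}v\quad(v\in\mathcal H).
$$

Steps 1–3 show that the links control $v$ in terms of $\xi$. Step 4 shows that the bulk tests control $\xi$.

**Step 1: the effect of a link.** Let $F,G\ge0$, and let $e$ be a nonnegative function on $\mathcal H$. Write $F\sim_eG$ if there are contractions $W,W'$ such that, for all $v$,

$$
\|F^{1/2}v-WG^{1/2}v\|\le e(v),\qquad\|G^{1/2}v-W'F^{1/2}v\|\le e(v).
$$

This relation has three properties.

- (a) If $F\sim_eG$, then $\|F^{1/2}v\|$ and $\|G^{1/2}v\|$ differ by at most $e(v)$.
- (b) If $F\sim_eG$ and $G\sim_{e'}H$, then $F\sim_{e+e'}H$.
- (c) If $F_i\sim_eG_i$ for all $i$, and $(\lambda_i)$ is a probability vector, then $\sum_i\lambda_iF_i\sim_e\sum_i\lambda_iG_i$.

The first two are immediate. For (c), put $F=\sum_i\lambda_iF_i$. The map $F^{1/2}v\mapsto\bigoplus_i\sqrt{\lambda_i}F_i^{1/2}v$ preserves norms and so defines a partial isometry $J_F$. Define $J_G$ likewise, take $W=J_F^\dagger(\bigoplus_iW_i)J_G$, and construct $W'$ in the same way.

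Now consider a link between $F$ and $G$. Let $P'$ and $R'$ be the projectors onto passing and failing within the branch of the test where this link is performed. Both $F$ and $G$ are supported in the range of $P'+R'$, and $P'FP'=P'GP'$. Hence $F^{1/2}P'=WG^{1/2}P'$ for a partial isometry $W$, and

$$
F^{1/2}v-WG^{1/2}v=(F^{1/2}-WG^{1/2})R'v .
$$

The same argument applies with $F$ and $G$ exchanged. Thus $F\sim_eG$ with $e(v)=2\max\{\|F\|,\|G\|\}^{1/2}\|R'v\|$.

Say that a link is *located at* the node $x$ reached before it is performed. Let $q_x(v)$ be the sum of $\|R'v\|^2$ over all links located at $x$. Different branches of a test are orthogonal, so $\sum_xq_x\le\mathcal E$. Define

$$
h_x^2=\frac{4d^2}{\eta p_x}\Big(q_x+\sum_{x'\text{ child of }x}q_{x'}\Big).
$$

By Eq. (6), every operator in a link located at $x$ or at a child of $x$ has norm at most $d^2/(\eta p_x)$. Such a link therefore gives the relation $\sim_{h_x}$. Moreover,

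$$
\sum_xp_xh_x^2\le 8d^2\eta^{-1}\mathcal E . \tag{8}
$$

**Step 2: propagation along the path.** We claim that, for every path line of depth $k$ and every $x\in\mathcal X_k$, each operator $F$ linked by the corresponding line action satisfies

$$
F\sim_{e_x}F_*,\qquad e_x:=11\Lambda\sum_{x'\preceq x}h_{x'} . \tag{9}
$$

The sum runs over $x$ and its ancestors.

Let $a$ be the path string at which stage $k$ begins, and let $x\in\mathcal X_{k-1}$ be split. Fix $i\in\mathbb Z_d$. For each child $x'$ of $x$, let $G(x')$ be the average of $F(x',b)$ over the ports $b$ of the line labeled $i$ in this stage. This is one of the operators linked on that line. So at most $2d$ links located at $x'$ lead from $F(x',a)$ to $G(x')$.

The port actions and property (c) give $G(xi)\sim_{h_x}G(x0)$. Consequently,

$$
F(xi,a)\sim_{(4d+1)h_x}F(x0,a)\qquad\text{for every }i.
$$

Any two of the operators $F(xi,a)$ are thus related with error $10dh_x$. Since $F(x,a)$ is a convex combination of them, property (c) yields

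$$
F(x,a)\sim_{10dh_x}F(xi,a)\qquad\text{for every }i. \tag{10}
$$

To prove Eq. (9), start from $F_*=F(\varnothing,a_0)$ and follow the path. At the beginning of each stage, if the current node is split, use Eq. (10) to pass to the child that leads to $x$. Within a stage, use the line actions. The resulting chain uses Eq. (10) at most once for each ancestor of $x$. It also uses at most $T$ further links, each located at some $x'\preceq x$. As $10d+T\le11\Lambda$, the claim follows.

By the Cauchy–Schwarz inequality and Eq. (8), for every $k$,

$$
\sum_{x\in\mathcal X_k}p_xe_x^2\le121\Lambda^2(\ell+1)\sum_{x'}p_{x'}h_{x'}^2\le\Lambda^{O(1)}\mathcal E. \tag{11}
$$

**Step 3: the remaining clock strings.** Put $g(a)=\|F(\varnothing,a)^{1/2}v\|$. Suppose first that $a$ lies on a path line of depth $k$, and let $x\in\mathcal X_k$. Then $F(x,a)\le dF$ for one of the linked operators $F$. Equation (9) and property (a) give

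$$
\|Z(x,a)v\|^2\le d\,p_x(\|\xi\|+e_x)^2 .
$$

Sum over $x$, use Eq. (11), and divide by $p(\varnothing,a)\ge\eta$. The result is

$$
g(a)^2\le\Lambda^{O(1)}\big(\|\xi\|^2+\mathcal E(v)\big). \tag{12}
$$

For a general string, take a route as in (C2) and remove its loops, leaving at most $\Lambda$ moves. After the last string that lies on a path line, the route uses only lines of depth $0$. On such a line, a move between anchors increases $g$ by at most $h_\varnothing$. A jump takes the value $g$ to at most $\sqrt d\,(g+h_\varnothing)$. If this final part of the route starts at $b$ and ends at $a$, then

$$
g(a)\le\sqrt\Lambda\,\big[g(b)+\Lambda h_\varnothing\big]. \tag{13}
$$

So Eq. (12) holds for all $a$, with a larger exponent. Since $\|v\|^2=\sum_ap(\varnothing,a)g(a)^2$, we obtain

$$
\|v\|^2\le\Lambda^{O(1)}\big(\|\xi\|^2+\mathcal E(v)\big). \tag{14}
$$

**Step 4: choice of the bulk tests.** All sums over $z$ in this step run over live nodes. Put $F_z=F(z,a_T)$ and $\Psi_z=F_z^{1/2}\Psi$. By Eq. (9), there are contractions $W_z$ with

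$$
\|F_z^{1/2}v-W_z\xi\|\le e_z(v). \tag{15}
$$

After composing with $Z(z,a_T)$, we may assume that $W_z$ maps into the range of this projector. The maps $W_z$ and the functions $e_z$ depend only on the links, so they are fixed before the bulk tests are chosen.

Since $e_z(\Psi)=0$, the contraction $W_z$ sends the unit vector $\Psi_*$ to the unit vector $\Psi_z$. This forces $W_z^\dagger\Psi_z=\Psi_*$. In particular, $\xi\perp\Psi_*$ implies $W_z\xi\perp\Psi_z$.

Draw the bulk tests independently according to Lemma 2. Apply Lemma 3 to $X_z=p_zW_z^\dagger R_zW_z$ with $\kappa=d^{-\ell}$ and $D=d^n$. By Eq. (4), there is a single choice of the tests such that, for all $\xi\perp\Psi_*$,

$$
\sum_zp_z\|R_zW_z\xi\|^2\ge\frac1{2n}\sum_zp_z\|W_z\xi\|^2-\frac{\|\xi\|^2}{16n}. \tag{16}
$$

Fix this choice, which completes the definition of the protocol.

Equation (15) and property (a) give $\|\xi\|\le\|W_z\xi\|+2e_z$. The live nodes have total probability at least $1/2$, so

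$$
\sum_zp_z\|W_z\xi\|^2\ge\frac{\|\xi\|^2}4-4\sum_zp_ze_z^2. \tag{17}
$$

In the other direction, Eqs. (6) and (15) give

$$
\sum_zp_z\|R_zW_z\xi\|^2\le\frac2\eta\sum_z\|R_zv\|^2+2\sum_zp_ze_z^2 . \tag{18}
$$

The $R_z$ are orthogonal parts of the rejection projector of the second test, so $\sum_z\|R_zv\|^2\le\mathcal E(v)$. Combining Eqs. (16)–(18) with Eq. (11), we conclude that

$$
\|\xi\|^2\le n\Lambda^{O(1)}\mathcal E(v)\qquad\text{whenever }\xi\perp\Psi_*. \tag{19}
$$

**Step 5: the spectral gap.** Let $\phi\perp\Psi$ be a unit vector. Choose $\alpha\in\mathbb C$ so that $v=\phi-\alpha\Psi$ satisfies $\xi\perp\Psi_*$. Then $\|v\|\ge1$ and $\mathcal E(v)=\mathcal E(\phi)$. Equations (14) and (19) give $1\le n\Lambda^{O(1)}\mathcal E(\phi)$. Together with Eqs. (1) and (5), this proves Theorem 1 when $n>m+\ell$.

**Proof of Theorem 2.** Use all $n$ qudits as the clock, with no seed and no bulk, so that $\Lambda=d^n$. Lemma 5 with $\ell=0$ provides bases for which the root is good. Give every line depth $0$. Use the two tests that follow $A$ and $B$ and take only line actions.

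Given a unit vector $\phi\perp\Psi$, choose $v=\phi-\alpha\Psi$ with $\langle a_0|v\rangle=0$. Then $g(a_0)=0$, and Eq. (13) applies to every string with $b=a_0$. Hence

$$
1\le\|v\|^2\le\Lambda^3h_\varnothing^2\le\Lambda^{O(1)}\mathcal E(\phi),
$$

which proves Theorem 2. ∎

**Completion of Theorem 1.** If $n\le m+\ell$, then Eq. (5) bounds $n$ by an absolute constant. Theorem 2 then gives $\nu(\Omega)\ge d^{-O(1)}$, which implies Eq. (3). ∎

## 4 Random-basis protocol

### 4.1 Protocol and performance

When $d$ is large compared with $n$, one qudit can serve as the seed and no clock is needed. The first test measures qudits $2,\dots,n$ in the computational basis and checks the conditional state of qudit $1$. The second test measures qudit $1$ in a suitable basis $\{|z\rangle\}$ and applies a test depending on $z$ to the other qudits.

**Theorem 3.** *There is a constant $C_1$ such that, if $d\ge C_1n^4$, every $n$-qudit pure state can be verified with two sequential tests and $\nu(\Omega)\ge1/(64n)$.*

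Using Theorem 1 when $d<C_1n^4$ and Theorem 3 otherwise removes the dependence on the local dimension.

**Corollary 1.** *Every $n$-qudit pure state can be verified with two sequential tests if $d\ge3$, and with three if $d=2$, such that $\nu(\Omega)\ge n^{-C}$, where $C$ does not depend on $d$.*

### 4.2 Proof of Theorem 3

Write $|\Psi\rangle=\sum_y\sqrt{p_y}\,|c_y\rangle|y\rangle$, where $p_y>0$ and the $|c_y\rangle$ are unit vectors of qudit $1$. The first test projector is

$$
P_1=\sum_y|c_y\rangle\langle c_y|\otimes|y\rangle\langle y| .
$$

Put $p(z|y)=|\langle z|c_y\rangle|^2$. We claim that some basis $\{|z\rangle\}$ satisfies, for all $y,y',z$,

$$
p(z|y)\le\kappa:=\frac{2n\ln d}{d-1},\qquad\frac12\sum_z|p(z|y)-p(z|y')|\le\frac34 . \tag{20}
$$

Choose the basis from the Haar measure. Each instance of the first inequality fails with probability $(1-\kappa)^{d-1}\le d^{-2n}$, and there are at most $d^n$ instances.

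For the second inequality, note that $|c_y\rangle\langle c_y|-|c_{y'}\rangle\langle c_{y'}|$ has eigenvalues $\pm t$ with $0\le t\le1$, and that its other eigenvalues vanish. A Haar-random unit vector $u$ satisfies $\mathbb E\big||u_1|^2-|u_2|^2\big|=1/d$. So the left-hand side has mean $t/2\le1/2$. It is also a $2$-Lipschitz function of the unitary defining the basis, in the Hilbert–Schmidt norm.

An $L$-Lipschitz function on $\mathrm U(d)$ exceeds its mean by $s$ with probability at most $\exp(-cds^2/L^2)$ [17]. A union bound over at most $d^{2n}$ pairs $y,y'$ proves the claim when $C_1$ is large. Enlarging $C_1$ if necessary, we also have $\kappa n\ln d\le1/(16n)$.

Let $|\Psi_z\rangle$ be the normalized conditional state of qudits $2,\dots,n$, which almost surely exists for every $z$. Put

$$
\Pi=\sum_z|z\rangle\langle z|\otimes|\Psi_z\rangle\langle\Psi_z| .
$$

A unit vector $v\perp\Psi$ in the range of $P_1$ has the form $\sum_yf(y)\sqrt{p_y}\,|c_y\rangle|y\rangle$. Under the joint distribution $p_y\,p(z|y)$, we have $\mathbb Ef=0$ and $\mathbb E|f|^2=1$. Direct calculation gives

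$$
\|\Pi v\|^2=\mathbb E\big|\mathbb E[f\mid z]\big|^2=\langle f,Mf\rangle,\qquad Mf:=\mathbb E\big[\mathbb E[f\mid z]\,\big|\,y\big].
$$

The operator $M$ is self-adjoint. By Eq. (20), it multiplies the oscillation $\max f-\min f$ of any real function by at most $3/4$. Its eigenvalues on functions of mean zero are therefore at most $3/4$, so $\|\Pi v\|^2\le3/4$.

Draw independent tests of the states $|\Psi_z\rangle$ from Lemma 2, with rejection projectors $R_z$. The operators $X_z=P_1(|z\rangle\langle z|\otimes R_z)P_1$ have norm at most $\kappa$. By Lemma 3, some choice gives a second test projector $P_2$ such that, for every $v$ as above,

$$
\langle v|(1-P_2)|v\rangle\ge\frac{1-\|\Pi v\|^2}{2n}-\frac1{16n}\ge\frac1{16n}.
$$

With $\bar P_j=P_j-|\Psi\rangle\langle\Psi|$, this says $\|\bar P_2\bar P_1\|^2\le1-1/(16n)$. Any two projectors satisfy $\|\bar P_1+\bar P_2\|\le1+\|\bar P_2\bar P_1\|$. Hence $\nu(\Omega)\ge1/(64n)$. ∎

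## 5 Comparison with previous protocols

Table 1 lists protocols based on single-qudit projective measurements. Among those that cover all states, ours is the only one whose number of tests is bounded. In exchange, the order of the parties in the clock protocol depends on the outcomes, whereas it is fixed within each SD or GHO test. Some adaptivity is unavoidable, because nonadaptive single-qubit measurements need exponentially many samples for certain targets [11]. We have not optimized the exponent $C$, so the comparison is asymptotic.

**Table 1.** Scope, number of distinct tests, and proven spectral gap.

|Protocol|Targets|Tests|Gap guarantee|
|---|---|---|---|
|HPS [6], in the form used in [10]|almost all $n$-qubit states|$n$|order $n^{-2}$|
|Coladangelo–Li–Slote [8]|almost all $n$-qubit states|$2n$|constant|
|SD [10]|all $n$-qudit states|$2^{n-1}$|$2^{1-n}$|
|GHO [11]|all $n$-qubit states|$n$|$1/n$|
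|Theorem 1|all $n$-qudit states|2 (3 if $d=2$)|$1/[n(d\log_2 n)^C]$|
|Corollary 1|all $n$-qudit states|2 (3 if $d=2$)|$n^{-C}$|

## 6 Verification in the adversarial scenario

The results extend to a source that may entangle the systems of different runs. Following Zhu and Hayashi [2, Theorem 6], permute the systems at random and use the operator $p+(1-p)\Omega$, where $p=\nu/\mathrm e$ and $\nu=\nu(\Omega)$. The number of samples needed then satisfies

$$
N\le\frac{\ln[(1-\varepsilon)^{-1}\delta^{-1}]}{(1-\nu+\nu^2/\mathrm e)\,\nu\varepsilon}\le\frac{\mathrm e\,\ln[(1-\varepsilon)^{-1}\delta^{-1}]}{\nu\varepsilon}.
$$

The added test is always passed and requires no measurement. Thus two nontrivial tests, or three for qubits, verify every $n$-qudit pure state against an adversarial source. At fixed precision, the sample cost is again bounded both by $n\,\mathrm{poly}(d,\log n)$ and by a polynomial in $n$ alone.

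## 7 Summary

Every multiqudit pure state can be verified with polynomially many samples and a bounded number of adaptive local projective tests. For $d\ge3$ two tests suffice, which is optimal for entangled targets, and the verifier needs one random bit per sample to choose between them. For qubits three tests suffice. In every fixed local dimension, the sample cost is nearly linear in $n$.

We do not know whether two tests can achieve an inverse-polynomial gap for all multiqubit states. Our construction needs a third level because a line with only two strings leaves no room for a port. It also remains open whether the logarithmic factors can be removed, whether a fixed order of the parties is enough, and for which targets the tests can be computed efficiently.

## References

[1] S. Pallister, N. Linden, and A. Montanaro, "Optimal verification of entangled states with local measurements," Phys. Rev. Lett. **120**, 170502 (2018).

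[2] H. Zhu and M. Hayashi, "Efficient verification of pure quantum states in the adversarial scenario," Phys. Rev. Lett. **123**, 260504 (2019).

[3] H. Zhu and M. Hayashi, "General framework for verifying pure quantum states in the adversarial scenario," Phys. Rev. A **100**, 062335 (2019).

[4] Z. Li, Y.-G. Han, and H. Zhu, "Efficient verification of bipartite pure states," Phys. Rev. A **100**, 032316 (2019).

[5] Y. Li, H. Zhang, Z. Li, and H. Zhu, "Minimum number of experimental settings required to verify bipartite pure states and unitaries," arXiv:2112.13638.

[6] H.-Y. Huang, J. Preskill, and M. Soleimanifar, "Certifying almost all quantum states with few single-qubit measurements," Nat. Phys. **21**, 1834 (2025).

[7] A. Coladangelo, J. Li, J. Slote, and E. Wu, "The power of two bases: Robust and copy-optimal certification of nearly all quantum states with few-qubit measurements," STOC 2026, arXiv:2602.11616.

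[8] A. Coladangelo, J. Li, and J. Slote, "Robust quantum state certification and uncertainty principles for total influence," arXiv:2607.27184.

[9] Z. Du, J. Liu, E. X. Huber, Z.-W. Liu, and X. Ma, "Certifying localizable quantum properties with constant sample complexity," Phys. Rev. X **16**, 041027 (2026).

[10] Y. Li and H. Zhu, "Universal and efficient quantum state verification via Schmidt decomposition and mutually unbiased bases," arXiv:2506.19809.

[11] M. Gupta, W. He, and R. O'Donnell, "Few single-qubit measurements suffice to certify any quantum state," STOC 2026, arXiv:2506.11355.

[12] A. Kitaev, A. Shen, and M. Vyalyi, *Classical and Quantum Computation* (AMS, 2002).

[13] J. Walgate, A. J. Short, L. Hardy, and V. Vedral, "Local distinguishability of multipartite orthogonal quantum states," Phys. Rev. Lett. **85**, 4972 (2000).

[14] S. Zhou, C.-L. Zou, and L. Jiang, "Saturating the quantum Cramér–Rao bound using LOCC," Quantum Sci. Technol. **5**, 025005 (2020).

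[15] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," IEEE Trans. Inf. Theory **48**, 569 (2002).

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," Found. Comput. Math. **12**, 389 (2012).

[17] E. Meckes and M. Meckes, "Spectral measures of powers of random matrices," Electron. Commun. Probab. **18**, no. 78 (2013).

[18] P. A. Fillmore, "On similarity and the diagonal of a matrix," Amer. Math. Monthly **76**, 167 (1969).

## Appendix

Here we prove the four lemmas stated in Sec. 3.2.

### A Proof of Lemma 1

We use the following fact [13,14]: *for every traceless operator $M$ on several qudits, there is a sequentially measurable product basis $\{|y\rangle\}$ with $\langle y|M|y\rangle=0$ for all $y$.*

To see this, recall that every traceless complex matrix has zero diagonal in some orthonormal basis [18]. Apply this to the partial trace of $M$ onto the first qudit. For each resulting basis vector $|y_1\rangle$, the operator $\langle y_1|M|y_1\rangle$ on the remaining qudits is traceless, so the argument can be repeated.

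Let $j$ be the qudit on which the $E_i$ act. Apply the fact to

$$
M=\operatorname{tr}_j\Big\{\big[(E_1-E_0)+\mathrm i(E_2-E_0)\big]|\chi\rangle\langle\chi|\Big\}.
$$

Put $|\chi_y\rangle=\langle y|\chi\rangle$. The real and imaginary parts of $\langle y|M|y\rangle=0$ show that $\langle\chi_y|E_i|\chi_y\rangle$ is independent of $i$.

Measure the other qudits in the basis $\{|y\rangle\}$. Then measure qudit $j$ in a basis containing the direction of $|\chi_y\rangle$, or in any basis if $|\chi_y\rangle=0$. The test projector is

$$
P=\sum_{y:\,\chi_y\ne0}\frac{|\chi_y\rangle\langle\chi_y|}{\langle\chi_y|\chi_y\rangle}\otimes|y\rangle\langle y| ,
$$

so $PE_iP$ is independent of $i$. ∎

### B Proof of Lemma 2

We use induction on $k$. For $k=1$, measure in a basis containing $|\psi\rangle$. For $k\ge2$, take a Schmidt decomposition $|\psi\rangle=\sum_{i\in\mathbb Z_d}s_i|i\rangle|B_i\rangle$ with $d$ orthonormal vectors $|B_i\rangle$, and put

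$$
Q=\sum_{i\ne j}s_j^2\,|i\rangle\langle i|\otimes|B_j\rangle\langle B_j| .
$$

We mix two random tests.

For the first, choose $j$ with probability $s_j^2$ and measure the first qudit in the Schmidt basis. On an outcome $i\ne j$, apply the fact from Appendix A to $|B_i\rangle\langle B_j|$. Every outcome $y$ that overlaps $|B_j\rangle$ is orthogonal to $|B_i\rangle$ and is therefore rejected. On the outcome $i=j$, continue arbitrarily. This test satisfies $\mathbb ER\ge Q$.

For the second, let $\theta_i$ be independent uniform cube roots of unity, and let $\omega=\mathrm e^{2\pi\mathrm i/d}$. Measure the first qudit in the basis

$$
|f_t\rangle=d^{-1/2}\sum_i\theta_i\omega^{ti}|i\rangle .
$$

Then apply the induction hypothesis to the unit vector $|\psi_t\rangle=\sqrt d\,\langle f_t|\psi\rangle$. This gives $\mathbb ER\ge(1-\mathbb E\Pi)/(k-1)$, where $\Pi=\sum_t|f_t,\psi_t\rangle\langle f_t,\psi_t|$ and

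$$
|f_t,\psi_t\rangle=\frac1{\sqrt d}\Big(|\psi\rangle+\sum_{i\ne j}\theta_i\bar\theta_j\omega^{t(i-j)}s_j|i\rangle|B_j\rangle\Big).
$$

The random variables $1$ and $\theta_i\bar\theta_j$, for $i\ne j$, are orthonormal. Hence $\mathbb E\Pi=|\psi\rangle\langle\psi|+Q$.

Choosing the first test with probability $1/k$ and the second otherwise yields

$$
\mathbb ER\ge\frac{Q+1-|\psi\rangle\langle\psi|-Q}{k}=\frac{1-|\psi\rangle\langle\psi|}k .\qquad∎
$$

### C Proof of Lemma 3

Independent random Hermitian matrices $Y_i$ satisfy [16, Lemma 3.4]

$$
\mathbb E\operatorname{tr}\exp\Big(\sum_iY_i\Big)\le\operatorname{tr}\exp\Big(\sum_i\ln\mathbb E\,\mathrm e^{Y_i}\Big).
$$

Since $\mathrm e^{-t}\le1-t/2$ on $[0,1]$ and $\ln t\le t-1$, we have $\ln\mathbb E\,\mathrm e^{-X_z/\kappa}\le-\mathbb EX_z/(2\kappa)$. Apply the displayed inequality to the matrices $-X_z/\kappa$ together with the deterministic matrix $\sum_z\mathbb EX_z/(2\kappa)$. This gives

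$$
\mathbb E\operatorname{tr}\exp\Big[\frac1\kappa\sum_z\Big(\frac12\mathbb EX_z-X_z\Big)\Big]\le D .
$$

For some realization, the largest eigenvalue of the exponent is therefore at most $\ln D$. ∎

### D Proof of Lemma 4

*A one-digit clock.* Let $A$ read nothing, so that $\mathbb Z_d$ is a single line with anchors $0,1$. Let $B$ read the digit. The path is $0,1$, and every other string is reached with one jump.

*A two-digit clock for $d\ge3$.* Tree $A$ reads the first digit $i$ and stops. Its anchors are $(i,i),(i,i+1)$ if $i\le d-2$, and $(d-1,0),(d-1,1)$ otherwise.

Tree $B$ reads the second digit $j$. If $1\le j\le d-2$, it stops with anchors $(j-1,j),(j,j)$. Otherwise it also reads the first digit. The path

$$
(0,0),\ (0,1),\ (1,1),\ (1,2),\ \dots,\ (d-2,d-1)
$$

has $2d-2\ge d$ strings and satisfies (C1). Every string with $i\le d-2$ needs at most one jump. So does $(d-1,1)$, and from there the rest of its $A$-line needs at most one more. Thus (C2) holds.

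*Products.* We combine clocks by the recursion of the reflected Gray code. Let clock $X$ have path $a_0,\dots,a_T$, and let clock $Y$ have path $b_0,\dots,b_S$. Define two trees on pairs $(b,a)$.

- Tree $A$ reads all of $b$ and then runs $A_X$.
- Tree $B$ runs $B_X$. If it ends at the point $a_T$, it runs $A_Y$. If it ends at the point $a_0$, it runs $B_Y$. Otherwise it reads all of $b$.

Lines inherit their anchors from $X$ or $Y$.

The new path traverses the path of $X$ forward with $b=b_0$, backward with $b=b_1$, and so on. Successive traversals are joined by lines of $B$. Since $S+1$ is even, the path ends at $(b_S,a_0)$, and both endpoints are points of $B$. So (C1) holds, with $(S+1)(T+1)$ strings.

For any fixed $b$, we can travel between $(b,a_0)$ and $(b,a_T)$ without jumps. Hence every route in $Y$ can be followed with the same number of jumps. Afterward, every route in $X$ can be followed with $b$ fixed. The jump counts add, which proves (C2).

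A product of $m$ one-digit clocks proves the first assertion of the lemma. For the second, take the product of $r$ two-digit clocks if $d\ge3$, or of $r$ one-digit clocks if $d=2$. Then append a one-digit clock in the role of $X$. The result has $m\le2r+1$ and $T+1\ge2d^r$.

The lines of $A$ in this clock vary only the last digit, so their non-anchors have last digit at least $2$. On those strings $B$ reads every digit, so they are points of $B$. ∎
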